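# Sharp Transformer Approximations from ReLUs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the translation of ReLU networks into attention-only softmax Transformers and prove matching lower bounds. On $n$ tokens, one head can replace about $n\log_2 n$ neurons, and this is optimal for weights polynomial in $1/\epsilon$. For every non-affine ReLU network, we determine the best error at depth $K$ and inverse temperature $\lambda$, up to constants in the exponent and with polynomial size overhead. It is $\lambda^{-\Theta(K)}(HC_V)^{-\Theta(K^2)}$, where $H$ counts heads and $C_V$ bounds the value matrices. As a consequence, standard ReLU approximation results hold for attention at $\lambda=1$.

## 1 Introduction

We study the cost of replacing a ReLU network by a Transformer whose only nonlinearity is softmax attention.

Hu, Lu, Lee and Liu (2026, Theorem 4.1) show that $3K_f$ attention layers approximate any ReLU network of depth $K_f$, width $W_f$ and weight bound $B$. Their inverse temperature grows like $(W_fB)^{K_f}/\epsilon$, and their proof uses $O(dn^2W_f)$ heads per layer on $n$ tokens of dimension $d$. They leave open how far these two costs can be reduced, and they ask for matching lower bounds. We reduce both costs and prove such bounds.

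**Contributions.**

- **A Sharper Translation Theorem (Theorem 4.1).** At the same depth $3K_f$, we improve every other resource bound, and the error bound holds on the whole input space (Table 1). Multiplying the depth by $m$ replaces $1/\epsilon$ by $\epsilon^{-1/m}$.
- **Optimal Temperature (Theorems 4.2 and 4.3).** A second construction determines the signs of all neurons in all layers simultaneously. It needs only $\lambda=\epsilon^{-O(1/K)}$ at any depth $K\ge24K_f$. Its error exponent is optimal up to a constant factor for every non-affine target.
- **Optimal Head Count (Theorem 4.4 and Proposition 4.1).** Some networks require $\Omega(K_fW_f/(n\log n))$ heads in total, at any depth and width, if the weights are polynomial in $1/\epsilon$. The weight condition is necessary: without it, one head is worth $\Theta(n^2)$ neurons.

**Table 1.** Here $\nu=n\lfloor\log_2(n+1)\rfloor$, $\beta=2BW_f$ and $L_\epsilon=\ln(K_fW_fBC_X/\epsilon)$. The integer $m\ge1$ is free. In the last three rows, $O(\cdot)$ hides polynomial factors in $d,n$.

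| | Hu et al. (2026) | Theorem 4.1 |
|---|---|---|
| Domain | $[-C_X,C_X]^{d\times n}$ | $\mathbb R^{d\times n}$ |
| Depth $K$ | $3K_f$ | $3mK_f$ |
| Heads $H$ | $O(dn^2W_f)$ | $7(\nu+W_f/\nu)$ |
| Width $W$ | $O(d^2nW_f)$ | $3W_f+n+1$ |
| $C_V$ | $O(B\sqrt{W_f})$ | $O(B)$ |
| $C_{KQ}$ | $O(\sqrt{K_fL_\epsilon})$ | $O(1)$ |
| $\lambda$ | $O(K_f^2W_f^{K_f+1}B^{K_f}L_\epsilon/\epsilon)$ | $\max\{1,\epsilon^{-1/m}\beta^{-mK_f/2}\}$ |

**Organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the theorems, Section 5 applies them, and Section 6 outlines the arguments. Section 7 records limitations. The appendices contain the proofs.

## 2 Related Work

**Simulating Neurons with Attention.** Huben and Morris (2023) implement a token-wise SiLU neuron by one masked head. This gives $n$ activations per head and ReLU error of order $1/\lambda$. Hu et al. (2025) prove attention-only universality through ReLU networks, and Hu et al. (2026) make that reduction quantitative. We use their model. Gu, Yang and Zhou (2026) simulate ReLU and maxout networks using attention together with feed-forward layers. For ReLU networks they use about $2W_f$ heads and $\lambda=O(1/\epsilon)$, with a network-dependent constant.

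**Simulating Neurons with Feed-Forward Layers.** De Feo (2026) and Hong, Ko and Song (2026) realize neural networks exactly in standard Transformers. Their feed-forward layers evaluate the activations, so their results do not apply to attention alone. Both obtain exact linear maps by undoing the mixing of softmax. Lemma A.1 is a variant of that idea, with logarithmic scores as in Hu et al. (2025, Lemma G.1).

**Temperature and Head Complexity.** Yang et al. (2024) simulate hard attention through temperature scaling or large position embeddings. Our rescaling step uses the same exchange between magnitude and temperature. The derivative estimates behind Theorem 4.3 are of the kind studied by Kim, Papamakarios and Mnih (2021).

Usami et al. (2026) study the product expansion that fuses $q$ sigmoids into one head with $2^q$ fixed keys, and prove that so many keys are needed. Our gate head uses this expansion, with input-dependent keys and $n$ queries at once. Su and Liu (2026) study attention regions through the zero-temperature limit. Hsu (2026) and Rajaraman, Sundaram and Tesfaye (2026) prove head lower bounds for Boolean functions in one layer. Theorem 4.4 concerns approximation at any depth, and it allows heads that stay soft.

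## 3 Preliminaries

**Notations.** The input is $X\in\mathbb R^{d\times n}$. We identify matrices with vectors column by column, padding outputs with zeros if necessary. Scalar functions act entrywise, $u^+=\mathrm{ReLU}(u)$, and $\odot$ is the entrywise product. The *error* of $g$ on a set is the supremum of $\|g(X)-f(X)\|_{\max}$ over that set. Throughout,

$$N=n+1,\qquad D=dn,\qquad q=\lfloor\log_2N\rfloor,\qquad \nu=nq,$$

$$\kappa=2N\ln(2N),\qquad c_0=6\nu(\nu+\sqrt{d+N}).$$

**ReLU Network.**

**Definition 3.1 (ReLU Network Class).** The class $\mathcal F(K_f,W_f,B)$ consists of the maps $f(x)=u_{K_f}$ on $\mathbb R^D$, where

$$u_1=A_1x+b_1,\qquad u_{k+1}=A_{k+1}u_k^++b_{k+1}.$$

All dimensions, including $D$, are at most $W_f$. All entries of $A_k$ and $b_k$ lie in $[-B,B]$.

We assume $K_f\ge2$ and $B,C_X\ge1$, and we write $\beta=2BW_f$. No sparsity assumption is needed.

**Softmax Attention Network.**

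**Definition 3.2 (Transformer).** An attention layer is a map

$$\mathrm{Attn}(Z)=\sum_h W_V^{(h)}Z\,\mathrm{Softmax}\big(\lambda Z^\top W_{KQ}^{(h)}Z\big),$$

with softmax applied to each column. A Transformer is a composition $T\circ\mathrm{Attn}_K\circ\cdots\circ\mathrm{Attn}_1\circ P$. Here $P(X)$ stacks $[X\ \ 0]$ above $I_N$, and $T$ deletes the last column. It has resources $(H,W,K,C_{KQ},C_V)$ if it has at most $K$ layers, each with at most $H$ heads and $W$ rows, and if every head satisfies $\|W_{KQ}\|_F\le C_{KQ}$ and $\|W_V\|_F\le C_V$.

Taking $W_K=I$ and $W_Q=W_{KQ}$ shows that the head dimension is also at most $W$. Entry $(p,j)$ of a score matrix belongs to key $p$ and query $j$.

## 4 Main Results: Sharp Translation Theorems

We first identify a class of circuits that attention computes without error.

**Definition 4.1 (Gated Circuit).** A *stage* with gain $\mu\ge1$ is a map

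$$z\mapsto\big(a(z),\ v(z)\odot\tanh(\mu s(z))\big),$$

where $a,v,s$ are affine. The coordinates of the first part are *wires*, and those of the second are *gates*. A *gated circuit* is a composition of stages followed by an affine readout. It has *size* $w$ if it has at most $w$ inputs and $w$ outputs, and each stage has at most $w$ wires and $w$ gates.

**Lemma 4.1 (Exact Translation of Gated Circuits).** Consider a gated circuit on $\mathbb R^D$ with $J$ stages, size $w$, gain $\mu$ and affine coefficients in $[-B,B]$. Let $t\ge0$ be an integer and let $\lambda\ge\max\{1,\mu(2Bw)^{-2t}\}$. A Transformer with inverse temperature $\lambda$ computes the circuit exactly, with

$$K=2J+2+t,\quad H\le7(\nu+w/\nu),\quad W\le3w+N,\quad C_V\le c_0B,\quad C_{KQ}\le\kappa.$$

*Proof.* See Appendix A.2. ∎

Our first theorem applies this lemma to a layer-by-layer simulation.

**Theorem 4.1 (Translation with Few Heads).** Let $f\in\mathcal F(K_f,W_f,B)$, let $\epsilon\in(0,1)$, and let $m\ge1$ be an integer. There is a Transformer with error at most $\epsilon$ on all of $\mathbb R^{d\times n}$ and

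$$K\le3mK_f,\quad H\le7(\nu+W_f/\nu),\quad W\le3W_f+N,\quad C_V\le c_0B,\quad C_{KQ}\le\kappa,$$

$$\lambda=\max\{1,\ \epsilon^{-1/m}\beta^{-mK_f/2}\}.$$

In particular, $\lambda=1$ suffices with $K\le3K_f+5\sqrt{K_f\ln(1/\epsilon)/\ln\beta}$.

*Proof.* See Appendix A.3. ∎

Here the depth is divided among the $K_f$ layers of $f$, so the exponent of $1/\epsilon$ is of order $K_f/K$. The next theorem removes the factor $K_f$, at a polynomial cost in size.

**Theorem 4.2 (Translation with Optimal Temperature).** Let $f\in\mathcal F(K_f,W_f,B)$, let $m\ge K_f$ be an integer, and put $w=3mK_fW_f$. For every $\lambda\ge1$ there is a Transformer with inverse temperature $\lambda$ and

$$K\le24m,\quad H\le7(\nu+w/\nu),\quad W\le3w+N,\quad C_V\le2c_0B,\quad C_{KQ}\le\kappa,$$

whose error on $[-C_X,C_X]^{d\times n}$ is at most

$$C_X\,\lambda^{-m/4}\,(4Bw)^{-m^2}.$$

*Proof.* See Appendix B. ∎

Both factors in this rate are necessary.

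**Theorem 4.3 (Temperature Lower Bound).** Let $f$ be a ReLU network that is not affine on $[-C_X,C_X]^{d\times n}$. There is $c_f>0$, depending only on $f$ and the cube, with the following property. If $\lambda C_{KQ}\ge1$ and $HC_V\ge1$, every Transformer with resources $(H,W,K,C_{KQ},C_V)$ has error on the cube at least

$$c_f\,\big(40d^{3/2}C_X^3\,\lambda C_{KQ}\big)^{-2K}(HC_V)^{-2K^2}.$$

*Proof.* See Appendix C.1. ∎

Let $\epsilon^\star$ be the best error under the budgets of Theorem 4.2. These budgets satisfy $\ln(HC_V)=\Theta(\ln(4Bw))$, because $d,n\le w$. Hence, for every non-affine $f$,

$$\ln(1/\epsilon^\star)=\Theta\big(K\ln\lambda+K^2\ln(HC_V)\big).$$

The implied constants are absolute once $m+\lambda$ is large in terms of $f$ and $C_X$.

We turn to heads. Let $h(f)$ be the least integer $h$ for which the following holds for some $a>0$ and some sequence $\epsilon\to0$. There are Transformers with at most $h$ heads *in total*, with $\lambda C_{KQ}\le\epsilon^{-a}$ and $C_V\le\epsilon^{-a}$, whose error on $[-1,1]^{d\times n}$ is at most $\epsilon$. Depth and width are unrestricted. Both translations in Table 1 satisfy this growth condition.

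**Theorem 4.4 (Head Lower Bound).**

1. If a bias-free ReLU network $f$ agrees with $\Pi$ distinct linear maps on nonempty open sets, then $h(f)\ge\log_2\Pi/(N\log_2N)$.
2. For $D\ge2$, $W_f=2D$ and every $K_f\ge2$, some $f\in\mathcal F(K_f,W_f,1)$ satisfies
$$h(f)\ge\frac{(K_f-1)(W_f/2-1)}{N\log_2N}.$$
3. The entrywise ReLU on $\mathbb R^{d\times n}$ satisfies
$$\frac{D}{N\log_2N}\le h(\mathrm{ReLU})\le\frac D\nu+25\nu.$$

*Proof.* See Appendix C.2. ∎

Theorem 4.1 gives $h(f)\le21K_f(\nu+W_f/\nu)$. Part 2 matches this up to an absolute constant when $W_f=2D\ge\nu^2$. Part 3 also identifies the leading constant. If $n\to\infty$ and $D/\nu^2\to\infty$, then

$$h(\mathrm{ReLU})=(1+o(1))\frac{D}{n\log_2n}.$$

Finally, define $h_\infty(f)$ like $h(f)$, but without any bound on the weights or on $\lambda$.

**Proposition 4.1 (Unrestricted Weights).** Every $f\in\mathcal F(K_f,W_f,B)$ satisfies $h_\infty(f)=O\big(K_f(n^2+W_f/n^2)\big)$. Moreover, $h_\infty(\mathrm{ReLU})\ge(D-1)/(2nN)$. Thus $h_\infty(\mathrm{ReLU})=\Theta(D/n^2)$ for $D\ge2n^4$.

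*Proof.* See Appendix C.3. ∎

## 5 Implications of the Translation Theorems

Write $\delta=1/\epsilon$. In this section, constants may depend on $d$, $n$ and the fixed parameters of the target.

### 5.1 Universal and Target-Specific Approximation at Unit Temperature

**Corollary 5.1.** Suppose that $f\in\mathcal F(K_f,W_f,B)$ approximates a target within $\epsilon$ on some set, bounded or not. Then a Transformer approximates the target within $2\epsilon$ on that set, with

$$\lambda=1,\quad C_{KQ}=O(1),\quad C_V=O(B),\quad H,W=O(W_f),\quad K=O(K_f+\ln\delta).$$

*Proof.* Use Theorem 4.1, the triangle inequality and $2\sqrt{K_f\ln\delta}\le K_f+\ln\delta$. ∎

Table 2 lists the orders of $K_f$, $W_f$ and $B$ that give ReLU error $\epsilon$. They are recorded in Hu et al. (2026, Lemmas B.1, C.1, C.2, D.1 and D.2). By Corollary 5.1, the same orders bound the Transformer resources at $\lambda=1$. The bounds on $\lambda$ stated there for these targets are quasi-polynomial in $\delta$.

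**Table 2.** Orders of the resources at $\lambda=1$ and $C_{KQ}=O(1)$.

| Target | ReLU construction | $K_f$, $K$ | $W_f$, $H$, $W$ | $B$, $C_V$ |
|---|---|---|---|---|
| Unit ball of $W^{r,\infty}([0,1]^n)$ | Yarotsky (2017) | $\ln\delta$ | $\delta^{n/r}\ln\delta$ | $\delta^{1/r}$ |
| $\prod_{i,j}X_{ij}$ on $[-1,1]^{d\times n}$ | Oko et al. (2023) | $\ln\delta$ | $1$ | $1$ |
| $1/x$ on $[\epsilon,1/\epsilon]$ | Oko et al. (2023) | $\ln^2\delta$ | $\ln^3\delta$ | $\delta^2$ |
| $\sqrt x$ on $[\epsilon,1/\epsilon]$ | Fu et al. (2024) | $\ln^2\delta$ | $\ln^3\delta$ | $\delta$ |
| $e^{-t/2}$ on $[0,\infty)$ | Fu et al. (2024) | $\ln^2\delta$ | $\ln\delta$ | $e^{O(\ln^2\delta)}$ |

### 5.2 Tight Rates for Minimum, Maximum and Clipping

**Corollary 5.2.** Consider the entrywise minimum or maximum of two stacked matrices, or clipping to $[-c,c]$ with $0<c<C_X$. Fix $H,W,C_V,C_{KQ}$ at the values in Theorem 4.1. For $K\ge6$ and $\lambda\ge1$, the best error $\epsilon^\star$ on the cube satisfies

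$$\ln(1/\epsilon^\star)=\Theta(K\ln\lambda+K^2).$$

In particular, at $\lambda=1$, depth $\Theta(\sqrt{\ln\delta})$ is necessary and sufficient as $\epsilon\to0$.

*Proof.* We have $\max(x,y)=(x-y)^++y^+-(-y)^+$ and $\min(x,y)=-\max(-x,-y)$. Clipping equals $(x+c)^+-(x-c)^+-c$. These are non-affine networks with $K_f=2$. Theorem 4.1 with $m=\lfloor K/6\rfloor$ gives error $\lambda^{-m}\beta^{-m^2}$, and Theorem 4.3 gives the converse. ∎

## 6 Proof Sketch

**Step 1: Exact Primitives.** Differences of two heads move data between tokens exactly. If the keys are labelled by the vertices of $\{\pm1\}^q$, softmax factors into $q$ independent sigmoids. With $n$ queries, one head evaluates $nq$ gates.

**Step 2: Trading Depth for Temperature.** Composing $m$ gates of gain $\mu$ gives a transition of width about $\mu^{-m}$. Scaling the state by $G^t$ multiplies all later scores by $G^{2t}$. Taking both $m$ and $t$ of order $K$ produces the exponent $K^2$.

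**Step 3: Resolving All Layers at Once.** After rescaling, the vector of all preactivations solves one equation $y=c+My^+$ with $M$ small. We repeatedly change $c$ so that the large coordinates of the unknown solution shrink and the small ones grow, while their signs are preserved. Eventually $c$ reveals every sign that matters. One forward pass with these signs evaluates $f$.

**Step 4: Lower Bounds.** Approximating a kink requires a large second derivative, which gives Theorem 4.3. For Theorem 4.4, we examine inputs of size $\epsilon^\tau$ for a suitably chosen $\tau$. At this scale, each query selects one of at most $N$ groups of keys and is nearly polynomial within that group. Different linear pieces require different selections.

## 7 Concluding Remarks

The two main overheads of the ReLU-to-attention translation now have matching upper and lower bounds, in the regimes stated in Section 4.

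**Practicality.** The constructions use exact real arithmetic. The rescaling in Lemma 4.1 keeps the weights small but creates activations that are exponentially large in the depth. We make no claim about finite precision or training.

**Future Directions.** Theorem 4.2 uses a factor $O(mK_f)$ more heads and rows than Theorem 4.1, and we do not know whether this is necessary. The head lower bound uses an input dimension comparable to $W_f$. For fixed $d,n$, our head count remains linear in $W_f$, and we do not prove it optimal in that regime.

# Appendix

## A Proof of the Translation with Few Heads

Appendix A.1 gives three elementary lemmas. Appendices A.2 and A.3 assemble them. Write $\Delta_j=e_j-e_N$ for $j\in[n]$, and write $[Y;I_N]$ for $Y$ stacked above $I_N$.

### A.1 Auxiliary Lemmas

**Lemma A.1 (Exact Routing).** Let $M=I_N$, or let $M=\Delta_j\xi^\top$ with $\xi\in[-1,1]^N$. On matrices $Z=[Y;I_N]$, the map $Z\mapsto VZM$ is a sum of two heads with $\|W_V\|_F\le2\|V\|_F$ and $\lambda\|W_{KQ}\|_F\le\kappa$.

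*Proof.* Let $S$ be column-stochastic with entries at least $1/(2N)$. Put its entrywise logarithm in the positional block of $\lambda W_{KQ}$, and put zeros elsewhere. The attention matrix is then $S$, and $\lambda\|W_{KQ}\|_F\le N\ln(2N)$.

With $U=\mathbf 1\mathbf 1^\top/N$, the matrices $U$, $\frac12(I_N+U)$ and

$$S_\pm=\tfrac12U+\tfrac14(e_j+e_N)\mathbf 1^\top\pm\tfrac14\Delta_j\xi^\top$$

all have this form. Finally, $I_N=2\cdot\frac12(I_N+U)-U$ and $\Delta_j\xi^\top=2S_+-2S_-$. ∎

**Lemma A.2 (Iterated Soft ReLU).** Let $\eta\in(0,1]$ and $\mu=2m\eta^{-1/m}$. For $u\in\mathbb R$, set $y_0=0$ and $y_i=\tanh(\mu(u+y_{i-1}))$. Then $|\frac12u(1+y_m)-u^+|\le\eta$.

*Proof.* Each $y_i$ is odd in $u$ and has the sign of $u$. The error is $\frac12|u|(1-|y_m|)$, so we may assume $u\ge0$. Put $a_i=u+y_i$. Since $1-\tanh s\le2e^{-2s}$, the error is at most $ue^{-2\mu a_{m-1}}$.

We have $\tanh s\ge\frac12\min\{s,1\}$ for $s\ge0$, and $\mu\ge2$. Induction gives $a_i\ge\min\{\frac12,(\mu/2)^iu\}$.

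If $a_{m-1}\ge(\mu/2)^{m-1}u$, the error is at most $ue^{-4(\mu/2)^mu}\le(\mu/2)^{-m}\le\eta$. Otherwise $a_{m-1}\ge\frac12$. Since $u\le a_{m-1}$, the error is then at most $\sup_{a\ge1/2}ae^{-2\mu a}\le e^{-\mu}\le\eta$. ∎

**Lemma A.3 (Error Propagation).** Suppose that $\hat u_1=u_1$ and $\hat u_{k+1}=A_{k+1}\hat a_k+b_{k+1}$, where

$$\|\hat a_k-u_k^+\|_\infty\le\|\hat u_k-u_k\|_\infty+\eta.$$

Then $\|\hat u_k-u_k\|_\infty\le\beta^k\eta$ for all $k$.

*Proof.* Each $A_k$ has $\ell_\infty$ operator norm at most $\beta/2$. The claim follows by induction from $(\beta/2)(\beta^k\eta+\eta)\le\beta^{k+1}\eta$. ∎

### A.2 Main Proof of Lemma 4.1

Say that $Z=[Y;I_N]$ *stores* $z$ if $z_i=(Y\Delta_{j_i})_{r_i}$ for fixed distinct pairs $(r_i,j_i)$. The matrix $P(X)$ stores the input.

The constant $1=(I_N\Delta_1)_1$ is also available. Thus every affine function of $z$ has the form $\sum_{j\in[n]}V_jZ\Delta_j$, with each of its coefficients used once. Below, $z$ has at most $2w$ coordinates and the affine functions have at most $3w$ outputs. Hence $\|V_j\|_F\le3Bw$.

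Choose a surjection $\chi:[N]\to\{\pm1\}^q$ whose fibres have size at most two. Let $n_p$ be the size of the fibre containing $p$, and let $\chi_l\in\{\pm1\}^N$ list the $l$-th coordinates. Index the gates of a stage by triples $(h,j,l)\in[\lceil w/\nu\rceil]\times[n]\times[q]$, omitting unused triples. Each stage takes two layers.

**Routing Layer.** This layer writes the rows

$$s_{hjl}(z)\chi_l^\top,\qquad v_{hjl}(z)\chi_l^\top,\qquad a(z)e_1^\top,\qquad I_N.$$

Grouping by the right factors $\Delta_{j'}\chi_l^\top$, $\Delta_{j'}e_1^\top$ and $I_N$ gives $\nu+n+1\le3\nu$ terms of the form in Lemma A.1. So the layer has at most $6\nu$ heads, each with value norm at most $6Bw$.

**Gate Layer.** Two heads copy the wires and $I_N$, with value norms at most $2\sqrt{w+N}\le6Bw$. For each $h$, add one gate head.

Its matrix $\lambda W_{KQ}$ has the entry $\mu$ between key row $s_{hjl}$ and query position $j$, for all $j\in[n]$ and $l\in[q]$. It has the entry $-\ln n_p$ between key position $p$ and every query position. All other entries vanish, so its norm is at most $\mu\sqrt\nu+N\ln2\le\mu\kappa$.

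For a query $j\le n$, the score of key $p$ is

$$\mu\sum_l\chi_l(p)s_{hjl}(z)-\ln n_p.$$

The total attention on keys with label $\xi\in\{\pm1\}^q$ is therefore proportional to $\prod_l\exp(\mu\xi_ls_{hjl})$. Under this product distribution, $\xi_l$ has mean $\tanh(\mu s_{hjl})$. For query $N$, the label is uniform and the mean is zero.

The value matrix copies the rows $v_{hjl}\chi_l^\top$ and has norm at most $\sqrt\nu$. Output row $(h,j,l)$ then equals $v_{hjl}\tanh(\mu s_{hjl})$ in column $j$ and zero in column $N$. Thus the new matrix stores the output of the stage.

**Readout.** Let $o(z)$ be the affine readout. One routing layer writes $[o(z)e_1^\top;I_N]$. A second computes $\sum_{i\le n}E_iZ\Delta_1e_i^\top$, where $E_i$ selects the coordinates of output column $i$.

We now have an exact realization with $2J+2$ layers, width at most $3w+N$, $C_V\le6Bw$ and $\lambda C_{KQ}\le\mu\kappa$. Its total number of heads is at most

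$$J\lceil w/\nu\rceil+6\nu(2J+2).\tag{A.1}$$

**Rescaling.** If a layer maps $Z$ to $Z'$, then dividing its matrices $W_{KQ}$ by $c^2$ makes it map $cZ$ to $cZ'$.

Put $G=2Bw$. By this observation and Lemma A.1, we can prepend $t$ two-head layers that each multiply the state by $G$. They have $\lambda\|W_{KQ}\|_F\le\kappa$ and value norms at most $2G\sqrt{d+N}$. Divide all later matrices $W_{KQ}$ by $G^{2t}$, and divide the value matrices of the last layer by $G^t$. The output is unchanged. Every head now satisfies

$$\lambda\|W_{KQ}\|_F\le\kappa\max\{1,\mu G^{-2t}\}\le\kappa\lambda.$$

**Splitting Heads.** A head equals the sum of $r$ copies of itself with value matrix $W_V/r$. Take $r=\lceil w/\nu^2\rceil$. Split each prepended head into $3\nu r$ copies, and split every other non-gate head into $r$ copies. Each layer then has at most

$$6\nu r+\lceil w/\nu\rceil\le7(\nu+w/\nu)$$

heads. Their value norms are at most $\max\{6\nu^2B,\ 2\nu B\sqrt{d+N}\}\le c_0B$. ∎

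### A.3 Main Proof of Theorem 4.1

Set $\eta=\epsilon\beta^{-K_f}$ and replace each ReLU by the function in Lemma A.2. By Lemma A.3, the error is at most $\epsilon$ everywhere.

One hidden layer takes $m$ stages. Each of them carries $u$ on wires. The first $m-1$ stages compute $y_1,\dots,y_{m-1}$, and the last computes $u\odot y_m$. The next affine map absorbs the average $\frac12(u+u\odot y_m)$. This circuit has $m(K_f-1)$ stages, size $W_f$ and coefficients bounded by $B$.

Apply Lemma 4.1 with $t=mK_f$. The depth is at most $3mK_f$. Since $2m\le2^m\le\beta^{mK_f/2}$,

$$\mu\beta^{-2t}=2m\,\epsilon^{-1/m}\beta^{K_f/m-2mK_f}\le\epsilon^{-1/m}\beta^{-mK_f/2}.$$

For the last assertion, take $m=\lceil\sqrt{2\ln(1/\epsilon)/(K_f\ln\beta)}\rceil$. ∎

## B Proof of the Translation with Optimal Temperature

In this appendix, $\|\cdot\|$ is the $\ell_\infty$ norm or its operator norm. Lemma B.1 is Richardson extrapolation. Related finite differences appear in the tanh networks of De Ryck, Lanthaler and Mishra (2021). Lemma B.2 borrows the idea of repeatedly magnifying a residual from iterative refinement, as in Gleixner, Steffy and Wolter (2016).

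### B.1 Auxiliary Lemmas

**Lemma B.1 (Nearly Linear Gates).** For an integer $R\ge1$, let

$$\gamma_i=\prod_{l\in[R]\setminus\{i\}}\frac{l^2}{l^2-i^2},\qquad\psi(t)=\sum_{i=1}^R\frac{\gamma_i}{i}\tanh(it).$$

Then $|\gamma_i|\le2$, and $|\psi(t)-t|\le4(R|t|)^{2R+1}$ whenever $R|t|\le1$.

*Proof.* Evaluating the product gives $|\gamma_i|=2(R!)^2/((R-i)!(R+i)!)\le2$. Lagrange interpolation at the nodes $i^2$, evaluated at zero, gives $\sum_i\gamma_i=1$ and $\sum_i\gamma_ii^{2k}=0$ for $1\le k<R$. So the Taylor terms of $\psi(t)-t$ below degree $2R+1$ vanish.

The absolute values of the Taylor coefficients of $\tanh$ sum to $\tan1<2$. The remainder is therefore at most $\sum_i(2/i)\cdot2(i|t|)^{2R+1}\le4(R|t|)^{2R+1}$. ∎

**Lemma B.2 (Simultaneous Margin Amplification).** Let $0<\theta\le1/256$, let $3\le R\le\theta^{-1/2}$, and put $\mu=\theta^{-4}$. Let $M$ be a square matrix with $\|M\|\le\theta/2$. Define

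$$\Phi(y)=y-My^+,\qquad\phi(c)=\tfrac12(c-\theta^2)\odot\big(1+\tanh(\mu(c-2\theta^2))\big),$$

$$r(c)=c-\phi(c)+\phi(-c)+M\phi(c),\qquad\Psi(c)=\psi\big(r(c)/(8\theta)\big).$$

Then $\Phi$ is a bijection. If $\|y\|\le\theta$ and $y'=\Phi^{-1}(\Psi(\Phi(y)))$, then $\|y'\|\le\theta$ and, for every $i$,

$$\operatorname{sgn}(y_i)\,y_i'\ge\min\Big\{\frac{|y_i|}{8\theta},\frac\theta{16}\Big\}-\theta^{R-1}.$$

*Proof.* The map $y\mapsto c+My^+$ is a contraction with constant at most $1/2$. Hence $\Phi$ is a bijection and $\Phi^{-1}$ is $2$-Lipschitz. Also, $\Phi$ is positively homogeneous.

Put $c=\Phi(y)$ and $\zeta=\theta^R$. Then $\|c-y\|\le\theta^2/2$ and $\|c\|\le\frac12$. We have $e^{-2\mu\theta^2}\le\zeta$, because $R\ln(1/\theta)\le\theta^{-2}$. The scalar function $\phi$ is negative only below $\theta^2$, where the factor $\frac12(1+\tanh(\cdot))$ is at most $\zeta$. So $\phi$ and its positive part $\phi^+$ differ by at most $\zeta$ on $[-\frac12,\frac12]$.

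Define $\tilde y=y-\phi^+(c)+\phi^+(-c)$. There are three cases for a coordinate.

- If $|c_i|\le\theta^2$, then $\tilde y_i=y_i$ and $|y_i|\le\frac32\theta^2$.
- If $c_i>\theta^2$, then $y_i>0$ and $\phi^+(-c_i)=0$. Moreover, $\theta^2\le c_i-\phi(c_i)\le3\theta^2$. The upper bound is immediate when $c_i\le3\theta^2$, and otherwise $c_i-\phi(c_i)\le\theta^2+\zeta$. Hence $\theta^2/2\le\tilde y_i\le4\theta^2$.
- The case $c_i<-\theta^2$ is symmetric.

In every case, $\tilde y_i$ has the sign of $y_i$, and

$$\min\{|y_i|,\theta^2/2\}\le|\tilde y_i|\le4\theta^2,\qquad\tilde y_i^+=y_i^+-\phi^+(c_i).\tag{B.1}$$

The last identity gives

$$\Phi(\tilde y)=c-\phi^+(c)+\phi^+(-c)+M\phi^+(c).$$

Thus $\|r(c)-\Phi(\tilde y)\|\le3\zeta$, and so $\|r(c)\|\le8\theta^2$. The argument of $\psi$ is therefore at most $\theta$ in norm. By Lemma B.1, $\psi$ changes it by at most $4(R\theta)^{2R+1}\le4\theta^{R+1/2}\le\zeta$. By homogeneity,

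$$\big\|\Psi(c)-\Phi\big(\tilde y/(8\theta)\big)\big\|\le\zeta+\frac{3\zeta}{8\theta}\le\frac{\theta^{R-1}}2.$$

Consequently, $\|y'-\tilde y/(8\theta)\|\le\theta^{R-1}$. Both claims now follow from (B.1). ∎

### B.2 Main Proof of Theorem 4.2

Set

$$G=4Bw,\quad\epsilon=C_X\lambda^{-m/4}G^{-m^2},\quad\theta=\frac{(\epsilon/C_X)^{1/m}}{(16m\beta)^2},\quad R=2m+1,\quad\mu=\theta^{-4}.$$

These values satisfy the hypotheses of Lemma B.2.

**One Equation for All Layers.** On the cube, induction gives $\|u_k\|\le C_X\beta^k$. Let $y$ stack the vectors $(\theta/\beta)^ku_k/C_X$ for $1\le k<K_f$. Then $\|y\|\le\theta$ and $y=c+My^+$.

Here $M$ has the blocks $(\theta/\beta)A_k$ just below the diagonal, so $\|M\|\le\theta/2$. The vector $c$ is affine in $x$, with blocks

$$c_1=(\theta/\beta)(A_1x+b_1)/C_X,\qquad c_k=(\theta/\beta)^kb_k/C_X\quad(k\ge2).$$

**Finding the Signs.** Let $c^{(j)}$ be the $j$-th iterate of $\Psi$ on $c$, and let $y^{(j)}=\Phi^{-1}(c^{(j)})$. By Lemma B.2, $\|y^{(j)}\|\le\theta$ for all $j$.

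Consider a neuron $i$ with $|y_i|\ge\theta^{2m}$. We claim that

$$\operatorname{sgn}(y_i)\,y_i^{(j)}\ge a_j:=\min\{\theta^{2m-j/2},\ \theta/32\}.$$

This holds for $j=0$. Since $a_j\ge\theta^{2m}=\theta^{R-1}$, Lemma B.2 turns a margin $a_j$ into a margin of at least $\min\{a_j/(16\theta),\theta/32\}$. This is at least $a_{j+1}$, because $1/(16\theta)\ge\theta^{-1/2}$. The claim follows.

For $j=4m$, we obtain

$$\operatorname{sgn}(y_i)\,c_i^{(4m)}\ge\theta/32-\theta^2/2\ge\theta/64.$$

Define $\sigma=\frac12(1+\tanh(\mu c^{(4m)}))$. For such a neuron, $\sigma_i$ differs from $\mathbf 1\{y_i>0\}$ by at most $e^{-\mu\theta/32}\le\theta^m$. Every other neuron has a preactivation of absolute value at most $C_X(\beta/\theta)^m\theta^{2m}$. Writing $\sigma_k$ for the block of layer $k$, both cases give

$$\|\sigma_k\odot u_k-u_k^+\|\le C_X\beta^m\theta^m\le\epsilon\beta^{-K_f}.$$

**Forward Pass.** Evaluate the network with $\hat a_k=\sigma_k\odot\hat u_k$. The entries of $\sigma_k$ lie in $[0,1]$, so Lemma A.3 applies with $\eta=\epsilon\beta^{-K_f}$. The output error is at most $\epsilon$.

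**Parameter Bounds.** One application of $\Psi$ takes two stages. The first carries $c$ on wires and uses two gates per neuron, after which $r(c)$ is affine in the state. The second uses $R\le3m$ gates per neuron, with $v=1$ and $s=i\,r(c)/(8\theta\mu)$ for $i\in[R]$. The next affine map absorbs the coefficients $\gamma_i/i$. Both stages also carry $x$.

The forward pass takes $K_f-1$ stages. Their wires hold $c^{(4m)}$ and $\hat u_k$, and their gates are $\hat u_k\odot\tanh(\mu c_k^{(4m)})$.

The whole circuit has $J\le9m-1$ stages, size $w$ and coefficients bounded by $2B$. Since $16m\beta\le G^2$ and $m\ge2$,

$$\mu=\lambda G^{4m}(16m\beta)^8\le\lambda G^{12m}.$$

Lemma 4.1, applied with coefficient bound $2B$ and $t=6m$, gives the theorem. ∎

## C Proofs of the Lower Bounds

Write $Z_k$ for the state after $k$ attention layers.

### C.1 Proof of Theorem 4.3

Some output coordinate of $f$ has a kink along a segment in the cube. Parametrize the segment as $X_0+tX_1$ for $|t|\le t_0$, where the columns of $X_1$ have Euclidean norm at most one. We may choose it so that this coordinate is affine on each side of $t=0$, with slopes that differ by $\rho>0$. Primes denote derivatives in $t$.

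**Derivative Bounds.** Let $|Z|$ be the largest Euclidean norm of a column. Put

$$\Lambda=\lambda C_{KQ},\quad G=HC_V,\quad R_k=2\sqrt d\,C_XG^k,\quad a_0=1,\quad a_{k+1}=5\Lambda R_k^2a_k.$$

We show that $|Z_k|\le R_k$, $|Z_k'|\le R_ka_k$ and $|Z_k''|\le R_ka_k^2$. This is clear for $k=0$.

Assume it for $k$, and put $E=\Lambda R_k^2\ge1$. A column $s$ of scores satisfies $\|s'\|_\infty\le2Ea_k$ and $\|s''\|_\infty\le4Ea_k^2$. For $p=\mathrm{Softmax}(s)$,

$$p_i'=p_i(s_i'-\mathbb E_ps'),\qquad p_i''=p_i\big[(s_i'-\mathbb E_ps')^2-\mathrm{Var}_p(s')+s_i''-\mathbb E_ps''\big].$$

Hence $\|p'\|_1\le4Ea_k$ and $\|p''\|_1\le2\|s'\|_\infty^2+2\|s''\|_\infty\le(4Ea_k)^2$. By the product rule, the $i$-th derivative of $Z_kp$ has norm at most $R_k(5Ea_k)^i$ for $i\le2$. Applying the value matrices and summing over heads costs a factor $G$. This closes the induction.

**Second Differences.** The chosen output coordinate of the Transformer $g$ therefore satisfies

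$$|g''|\le R_Ka_K^2\le S:=(5\Lambda R_0^3)^{2K}G^{2K^2}.$$

If the error is $\epsilon$, comparing second differences at $-t,0,t$ gives $\rho t\le4\epsilon+St^2$ for $0<t\le t_0$. Let $t_1=\min\{t_0,\rho/2\}$ and take $t=t_1/S$. Then $\epsilon\ge\rho t_1/(8S)$, as claimed. ∎

### C.2 Proof of Theorem 4.4

Asymptotic statements refer to a sequence $\epsilon\to0$. Their constants and thresholds may depend on the fixed values $\tau$ and $y$ below.

Call a sequence of polynomials on $\mathbb R^D$ *moderate* if its degrees are bounded and its coefficients are $O(\epsilon^{-C})$ for some $C$. We use the same word for vectors and matrices of polynomials.

**Lemma C.1 (Choice of Scale).** Let $s$ be moderate and let $I$ be a nonempty open interval. After passing to a subsequence and a nonempty open subinterval, at least one of the following holds for some $\gamma>0$.

- *Flat:* $s(\epsilon^\tau y)-s(0)=O(\epsilon^\gamma)$ for all $\tau\in I$ and all $y$.
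- *Steep:* There is a fixed nonzero polynomial $Q$ such that, for all $\tau\in I$ and all $y$ with $Q(y)\ne0$, eventually $\operatorname{sgn}(Q(y))\,s(\epsilon^\tau y)\ge\epsilon^{-\gamma}$.

*Proof.* This is a Newton polygon argument. Let $s_i$ be the homogeneous part of degree $i$, and fix a norm on coefficients. Pass to a subsequence on which each $\ln\|s_i\|/\ln\epsilon$ converges to some $v_i\in(-\infty,\infty]$, with the value $\infty$ for a zero part. For finite $v_i$, also arrange that $s_i/\|s_i\|\to Q_i\ne0$. Parts with $v_i=\infty$ are smaller than every power of $\epsilon$.

Choose $\tau_0\in I$ such that the finite numbers $v_i+i\tau_0$ are distinct, and nonzero for $i\ge1$. This excludes only finitely many points. Shrink $I$ around $\tau_0$ so that these inequalities hold with a uniform gap.

If $v_i+i\tau_0>0$ for all $i\ge1$, then $s$ is flat. Otherwise the minimum over $i\ge0$ is negative and is attained at a single index $j$. Then

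$$s(\epsilon^\tau y)=\|s_j\|\epsilon^{j\tau}\big(Q_j(y)+o(1)\big),$$

so $s$ is steep. ∎

**Proof of Part 1.** Take Transformers as in the definition of $h(f)$. Each layer has at least one head. After passing to a subsequence, the depth $K$ and the head counts $H_1,\dots,H_K$ are therefore fixed.

We may also fix the widths. The columns of $Z_k$ lie in an input-independent subspace $E_k=\sum_hW_V^{(h,k)}E_{k-1}$, where $E_0=\mathbb R^{d+N}$. Its dimension is at most $(d+N)H_1\cdots H_k$. Express the hidden states in orthonormal bases of these subspaces and pad with zeros. This increases no Frobenius norm.

On the cube, all states are $O(\epsilon^{-aK})$. On a ball of radius $R$, a layer has Lipschitz constant $O(C_V(1+\lambda C_{KQ}R^2))$. Put $b=a(2K+2)$. On the relevant balls, this constant is $O(\epsilon^{-b})$. Let $\omega_k=1+(K-k)b$.

**Claim.** For each $0\le k\le K$, there are a subsequence, a nonempty open interval $I_k\subset(0,1)$, a null set $\mathcal N_k\subset\mathbb R^D$, and a list $\mathcal L_k$ of at most $N^{N(H_1+\dots+H_k)}$ moderate matrices with the following property. For every $\tau\in I_k$ and $y\notin\mathcal N_k$, some $F\in\mathcal L_k$ satisfies

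$$Z_k(\epsilon^\tau y)-F(\epsilon^\tau y)=O(\epsilon^{\omega_k}).\tag{C.1}$$

For $k=0$, take the list containing only the affine map $P$. Suppose the claim holds for $k-1$.

*Groups of keys.* Fix $F\in\mathcal L_{k-1}$, a head of layer $k$, and a query. On input $F$, the scores $s_1,\dots,s_N$ of the keys are moderate. Apply Lemma C.1 in turn to all differences $s_p-s_{p'}$, for all of these finitely many choices. This gives a subsequence and an interval $I_k\subset I_{k-1}$. Add the zero sets of the resulting polynomials $Q$ to $\mathcal N_{k-1}$ to form $\mathcal N_k$.

Call two keys equivalent if their score difference is flat on $I_k$. This is an equivalence relation with at most $N$ classes. Inequivalent keys have a steep score difference.

*One class receives almost all the attention.* Fix $\tau\in I_k$ and $y\notin\mathcal N_k$. Some key $p^*$ has the largest score at $\epsilon^\tau y$ infinitely often. A steep difference eventually has constant sign. So $p^*$ eventually exceeds every inequivalent key by at least $\epsilon^{-\gamma}$, for some $\gamma>0$. The attention outside the class of $p^*$ is then smaller than every power of $\epsilon$.

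*Attention within a class is nearly polynomial.* For each class $C$, fix $p_C\in C$ and set

$$\delta_p(x)=(s_p-s_{p_C})(x)-(s_p-s_{p_C})(0),\qquad p\in C.$$

The softmax restricted to $C$ equals $\mathrm{Softmax}\big((s_p(0)+\delta_p(x))_{p\in C}\big)$. By flatness, $\delta_p(\epsilon^\tau y)=O(\epsilon^\gamma)$ for some $\gamma>0$ independent of $\tau$ and $y$.

Every partial derivative of softmax is a polynomial in its outputs, so it is bounded on the whole space. Expand softmax about $(s_p(0))_{p\in C}$ to order $\lceil\omega_{k-1}/\gamma\rceil$ and substitute the $\delta_p$. This gives a moderate vector $\pi_C$, which we extend by zero outside $C$. It does not depend on $\tau$ or $y$. When $C$ is the class of $p^*$, it approximates the full attention column at $\epsilon^\tau y$ within $O(\epsilon^{\omega_{k-1}})$.

*The new list.* For each $F$, choose one class for each of the $NH_k$ head–query pairs. Put $\sum_hW_V^{(h,k)}F\,S_h$ into $\mathcal L_k$, where the columns of $S_h$ are the chosen vectors $\pi_C$. The list grows by a factor of at most $N^{NH_k}$.

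Replacing $Z_{k-1}$ by the appropriate $F$ costs $O(\epsilon^{\omega_{k-1}-b})$, by the Lipschitz bound. Replacing the attention columns by the appropriate $\pi_C$ costs at most the same order. This proves the claim.

**Counting Pieces.** Fix $\tau\in I_K$. For $F\in\mathcal L_K$, define $\bar F(y)=\epsilon^{-\tau}T(F(\epsilon^\tau y))$. The network $f$ is positively homogeneous. Hence, wherever (C.1) holds for $F$,

$$\bar F(y)=f(y)+O(\epsilon^{1-\tau})\longrightarrow f(y).$$

Suppose that $f$ equals a linear map $\ell$ on a nonempty open set $U$. The finitely many sets $\{y\in U:\bar F(y)\to\ell(y)\}$ cover almost all of $U$. One of them is therefore not contained in the zero set of any nonzero polynomial. Evaluation at finitely many of its points is injective on the polynomials of the relevant bounded degree. For this $F$, the coefficients of $\bar F$ converge to those of $\ell$.

Distinct maps $\ell$ thus require distinct members of $\mathcal L_K$. This gives $\Pi\le N^{Nh(f)}$. ∎

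**Proof of Part 2.** We use a homogeneous version of the folding construction of Montúfar et al. (2014). Name the inputs $x_0,\dots,x_{D-1}$ and put $L=K_f-1$. For $1\le i<D$, define

$$t_{i,0}=x_i,\qquad t_{i,k}=|t_{i,k-1}|-2^{-k}x_0^+,$$

and let $f$ output $(t_{i,L})_i$. Hidden layer $k$ holds $x_0^+$ and $(\pm t_{i,k-1})^+$. So $f$ is bias-free and belongs to $\mathcal F(K_f,2D,1)$.

Let $x_0>0$ and divide $(-x_0,x_0)$ into $2^L$ equal intervals. By induction, $t_{i,L}=\pm(x_i-\xi x_0)$ on the interval with midpoint $\xi x_0$. The intervals can be chosen independently for each $i$. Hence $\Pi\ge2^{L(D-1)}$, and Part 1 applies. ∎

**Proof of Part 3.** The entrywise ReLU has $\Pi=2^D$, which gives the lower bound. For the upper bound, Lemma A.2 with $m=1$ gives a circuit with $J=1$, $w=D$ and $\mu=2/\epsilon$. By (A.1), it needs at most $D/\nu+25\nu$ heads. ∎

### C.3 Proof of Proposition 4.1

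**Upper Bound.** Consider stages of the form $z\mapsto(a(z),e^{s(z)}-1)$. Index their gates by $(h,j,p)$ with $j,p\in[n]$. As in Appendix A.2, a routing layer with $O(n^2)$ heads writes the rows $s_{hjp}(z)e_p^\top$, the wires and $I_N$.

In gate head $h$, give key $p\le n$ the score $s_{hjp}$ for query $j\le n$, and the score zero for query $N$. Give key $N$ the score $\Omega$ for every query. The value matrix copies the first $n$ positional rows, multiplied by $e^\Omega$, into a block reserved for this head. Two more heads copy the wires and $I_N$.

As $\Omega\to\infty$, entry $(p,j)$ of the block tends to $e^{s_{hjp}}$, and entry $(p,N)$ tends to $1$. The stored gates therefore converge to $e^{s(z)}-1$, uniformly on compact sets. So one head evaluates $n^2$ gates, and any fixed circuit of such stages is approximated to arbitrary accuracy on the cube.

Two such stages, with at most two gates per neuron in each, compute

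$$\eta^{-1}\big[\exp(\eta u-e^{-\mu u})-\exp(-e^{-\mu u})\big].$$

As $\eta\to0$, this tends locally uniformly to $u\exp(-e^{-\mu u})$. That function tends uniformly to $u^+$ as $\mu\to\infty$, because $t\exp(-e^{-t})-t^+$ is bounded. Lemma A.3 now gives the upper bound.

**Lower Bound.** We use two classical facts.

- By the Borsuk–Ulam theorem, every continuous map $S^r\to\mathbb R^r$ takes equal values at some antipodal pair.
- A semialgebraic subset of $[-2,2]^D$ of dimension at most $r$ can be covered by $C\epsilon^{-r}$ balls of radius $\epsilon\le1$. Here $C$ depends only on $D$ and on the number and degrees of the defining polynomials (Yomdin and Comte, 2004, Chapter 5).

Put $r=nN\,h_\infty(\mathrm{ReLU})$ and suppose that $D\ge2r+2$. Let $g$ use at most $h_\infty(\mathrm{ReLU})$ heads and have error at most $\epsilon\le\frac12$.

Each attention matrix has $nN$ free entries. Collect them in a continuous vector $\alpha(x)\in\mathbb R^r$. With these entries frozen, the network is affine:

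$$g(x)=A(\alpha(x))x+c(\alpha(x)).$$

Here $c$ is a polynomial map of degree at most $K\le h_\infty(\mathrm{ReLU})$. The set

$$\mathcal S=\{2\xi\odot c(\alpha):\xi\in\{\pm1\}^D,\ \alpha\in\mathbb R^r\}\cap[-2,2]^D$$

is semialgebraic of dimension at most $r$. By quantifier elimination, its complexity is bounded independently of the weights.

By Borsuk–Ulam, every $(r+1)$-dimensional subspace contains a unit vector $x$ with $\alpha(x)=\alpha(-x)$. For this $x$, the vector $2c(\alpha(x))=g(x)+g(-x)$ is within $2\epsilon$ of $|x|$ entrywise. So $x$ lies within $O(\epsilon)$ of $\mathcal S$.

The unit vectors this close to $\mathcal S$ are covered by $O(\epsilon^{-r})$ spherical caps of radius $O(\epsilon)$. A uniformly random $(r+1)$-dimensional subspace meets a given cap with probability $O(\epsilon^{D-r-1})$. The union bound gives $1=O(\epsilon^{D-2r-1})$, which fails as $\epsilon\to0$. Hence $D\le2r+1$. ∎
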